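# The cost of maximin designs for tensor product kernel regression in dimensions 2, 8 and 24

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies prediction from noise-free runs in the full tensor product wavelet kernel space of smoothness $s>1/2$. We treat the Euclidean distance in dimensions $d=2,8,24$ and the supremum distance in every dimension $d\ge2$. In these cases, on every maximin Latin hypercube with $n$ points, the worst case $L_2$ error of any estimator exceeds by a power of $n$ the error attainable with independent uniform points. For $s>1$ the same holds for the integrated mean squared error of kriging. In the Euclidean cases with $1\le s\le 2-1/d$ we find the underlying trade-off. A design whose packing density is within a factor $1-\varepsilon$ of the optimum, with $Cn^{-1/d}\le\varepsilon\le 1/2$, has worst case error at least $c(n\sqrt\varepsilon)^{-s}$. This is attained up to logarithms by designs that need not be Latin.

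*Keywords:* Reproducing kernel, ANOVA, Maximin Latin hypercube, Kriging, Sphere packing.

## 1. Introduction

We study the prediction of an unknown function $f$ on $[0,1]^d$ from exact evaluations

$$y_i=f(x_i),\quad i=1,\dots,n,$$

where the design $X=\{x_1,\dots,x_n\}$ is chosen by the experimenter. This is the usual situation for a deterministic computer code.

Two choices are standard. One is a tensor product model, such as kriging with a product covariance (Sacks et al., 1989) or the wavelet kernel ANOVA of Touzani and Busby. The other is a maximin Latin hypercube design (LHD). Touzani and Busby prove a rate at the design points only. They assess prediction by simulation on maximin LHDs, with and without noise, in dimension up to 8. This leaves open whether such designs can deliver the rate that the model promises.

Maximin designs were introduced by Johnson et al. (1990), who proved their optimality in a limit of weak correlations. Morris and Mitchell (1995) added the Latin constraint, and van Dam et al. (2007, 2009) studied the resulting separation distances. For isotropic Sobolev kernels, evenly spread points give optimal rates (Wendland, 2005). For product kernels, independent uniform points are optimal up to logarithms (Krieg and Ullrich, 2021; Ullrich, 2020), while exact integration lattices lose half of the exponent (Byrenheid et al., 2017). Maximin LHDs have been criticized for their projections (Damblin et al., 2013; Joseph et al., 2015). However, we know of no theorem showing that they lose a power of $n$, and in general the designs themselves are unknown.

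We prove such a loss from the separation distance alone, for the Euclidean distance with $d\in\{2,8,24\}$ and for the supremum distance with $d\ge2$. A nearly optimal packing contains large, slightly deformed crystals. On each of them, two functions that oscillate in complementary groups of variables take the same values. Their difference is invisible to the design and has a small tensor product norm. The key estimate shows that, because the points cannot move closer together, the deformation cannot concentrate at a few sites.

Section 2 recalls the spaces and the packing results. Section 3 gives the lower bounds, and Section 4 gives designs that match them in the Euclidean cases for $1\le s\le2-1/d$. Examples follow, and all proofs are collected at the end.

## 2. Wavelet kernel spaces and sphere packings

Constants $c,C>0$ depend only on $d$ and $s$, and on any subscript shown. We write $\|\cdot\|$ for the $L_2$ norm and $B(x,\rho)$ for an open Euclidean ball.

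### 2.1. Wavelet kernel spaces

Fix $s>1/2$ and put $\langle\nu\rangle=\prod_l(1+|\nu_l|)$. Let $\mathcal F^s$ be the space of periodic functions with finite norm

$$\|f\|_s^2=\sum_{\nu\in\mathbb Z^d}\langle\nu\rangle^{2s}|\hat f(\nu)|^2 .$$

For regular enough wavelets and weights $2^{2js}$, this is the full tensor product of the wavelet kernel spaces of Amato et al. (2006), with an equivalent norm.

Let $\sigma_1(X)\ge\sigma_2(X)\ge\dots$ be the singular values of the embedding of $\{f\in\mathcal F^s:f|_X=0\}$ into $L_2$. They are the same for real and complex functions. Set

$$\mathrm{WCE}(X)=\sigma_1(X),\qquad \mathrm{IMSE}(X)=\sum_j\sigma_j(X)^2 .$$

The first quantity is the smallest worst case $L_2$ error of any estimator over the unit ball of $\mathcal F^s$. The second is the integrated kriging variance for the Gaussian process whose covariance is the reproducing kernel. Lower bounds pass to products of Matérn kernels of regularity $s-1/2$, whose spaces contain $\mathcal F^s$ continuously.

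Every design satisfies

$$\sigma_n(X)\ge cn^{-s},\qquad \sigma_j(X)\le Cj^{-s}\log^{s(d-1)}(2j). \tag{1}$$

The first bound comes from trigonometric polynomials of degree $n$ in one variable, and the second from counting frequencies. For independent uniform points, Krieg and Ullrich (2021), Ullrich (2020) and (1) give, with probability tending to one,

$$\mathrm{WCE}(X)\le n^{-s}(\log n)^C,\qquad \mathrm{IMSE}(X)\le n^{1-2s}(\log n)^C. \tag{2}$$

### 2.2. Sphere packings

We consider two settings. In each, $\Lambda$ is a lattice of covolume one and minimal distance $r$ that gives a densest packing.

- **(E)** The distance is Euclidean and $d=2,8$ or $24$. Then $\Lambda$ is the hexagonal, $E_8$ or Leech lattice, and $r=(4/3)^{1/4}$, $\sqrt2$ or $2$.
- **(S)** The distance is the supremum distance and $d\ge2$. Then $\Lambda=\mathbb Z^d$ and $r=1$.

In setting (E) we use four published facts.

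**(F1)** (Conway and Sloane, 1999.) The lattice $\Lambda$ has a basis of minimal vectors and covering radius at most $r/\sqrt2$. The minimal vectors at $60^\circ$ from a given one span $\mathbb R^d$. The lattice is perfect: a quadratic form vanishing on all minimal vectors is zero. For $d=8,24$ it is the only even unimodular lattice with minimal distance $r$, up to isometry.

**(F2)** (Fejes Tóth, 1972.) For $d=2$, each Voronoi cell of an $r$-separated set has area at least 1. Equality holds only for a regular hexagon of inradius $r/2$.

**(F3)** (Viazovska, 2017; Cohn et al., 2017.) For $d=8,24$ there is a radial Schwartz function $g$ with $g(0)=\hat g(0)=1$ and $\hat g\ge0$. It has a simple zero at $|x|=r$. For $|x|>r$ it equals $\sin^2(\pi|x|^2/2)$ times a continuous, strictly negative function.

**(F4)** (Friesecke et al., 2002.) For a smooth map $\Phi$ from a ball into $\mathbb R^d$ there is a rotation $O$ with $\int|\nabla\Phi-O|^2\le C\int\operatorname{dist}(\nabla\Phi,SO(d))^2$. The constant does not depend on the ball.

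## 3. The cost of the maximin criterion

### 3.1. Definition and lower bounds

Let $\delta(X)$ be the smallest distance between two points of $X$. A maximin design maximizes $\delta$ among all designs of size $n$. A maximin LHD maximizes it among Latin hypercubes, with or without the restriction to cell midpoints. We call $X$ **$\varepsilon$-tight** if

$$n\,\delta(X)^d\ge(1-\varepsilon)r^d .$$

Put

$$\gamma=\min\Big\{1,\frac{2d}{sd+1}\Big\}\ \text{ in setting (E)},\qquad \gamma=\min\Big\{1,\frac{2}{s+1}\Big\}\ \text{ in setting (S)}.$$

**Theorem 3.1.** *In setting (E) or (S), let $s>1/2$ and $n^{-1/d}\le\varepsilon\le1/2$. Every $\varepsilon$-tight design of size $n$ satisfies*

$$\mathrm{WCE}(X)\ge c\,n^{-s}\varepsilon^{-\gamma s/2},\qquad \mathrm{IMSE}(X)\ge c\,n^{1-2s}\varepsilon^{-\gamma(s-1)_+}.$$

The Latin constraint costs only a boundary term in the packing density.

**Lemma 3.2.** *In setting (E) or (S), for every large $n$ there is a $Cn^{-1/d}$-tight midpoint LHD of size $n$.*

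A maximin LHD is at least as well separated as this design. Theorem 3.1, together with (1) for bounded $n$, therefore gives the following.

**Corollary 3.3.** *In setting (E) or (S), with $s>1/2$, every maximin LHD and every maximin design satisfies*

$$\mathrm{WCE}(X)\ge c\,n^{-s+\gamma s/(2d)},\qquad \mathrm{IMSE}(X)\ge c\,n^{1-2s+\gamma(s-1)_+/d}.$$

Compared with (2), the worst case error always loses a power of $n$. The IMSE does so when $s>1$.

### 3.2. Aliased windows

Let $X$ be as in Theorem 3.1. Define $T$ by $n=(1-\varepsilon)T^d$ and put $Q=[0,T]^d$. Then $TX$ is an $r$-separated subset of $Q$, and $T^{d-1}\le\varepsilon T^d$.

Split the coordinates into two nonempty groups $\mathcal I_1,\mathcal I_2$. A **window** of volume $V\ge1$ is a box $P\subset Q$ whose sides in the directions of $\mathcal I_p$ have length $V^{1/(2|\mathcal I_p|)}$. Let $P'$ be the concentric box with halved sides. The window is **aliased** if there are smooth functions $U_1,U_2$ on $P$ that agree on $TX\cap P$ and satisfy

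$$\int_{P'}|U_1-U_2|^2\ge cV,\qquad |\partial^\alpha U_p|\le C_\alpha,\qquad \int_P|\partial_l\partial^\alpha U_p|^2\le C_\alpha\min\{1,V^{1-s}\} \tag{3}$$

for $p=1,2$, all $l\in\mathcal I_p$ and all multi-indices $\alpha$.

**Lemma 3.4.** *If there are $J$ disjoint aliased windows of volume $V$, then $\sigma_J(X)\ge cn^{-s}V^{s/2}$.*

The next two lemmas produce such windows in setting (E). For $d=8,24$ put $Y=TX$. For $d=2$ let $Y$ be a maximal $r$-separated subset of $\mathbb R^2$ containing $TX$.

Let $R$ be a radius that is not the length of a lattice vector. The **misfit** $\mu_R(x)$ of $x\in Y$ is the least $t\le1$ for which there are an orthogonal matrix $O_x$ and a bijection $\lambda\mapsto y_\lambda$ from $\Lambda\cap B(0,R)$ onto $Y\cap B(x,R)$ with

$$y_0=x,\qquad |y_\lambda-x-O_x\lambda|\le t .$$

If there is no such $t$, the misfit is 1. Fix $R\in(5r,6r)$ and write $\mu=\mu_R$.

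**Lemma 3.5.** *In setting (E), $\sum_{x\in Y\cap Q}\mu(x)\le C\varepsilon T^d$.*

Stability theorems for the $E_8$ and Leech packings were proved by Böröczky et al. (2024). We need the linear form above and derive it directly, using the uniqueness argument of Cohn and Elkies (2003).

**Lemma 3.6.** *In setting (E), let $x_0\in Y$, let $L$ be large enough, and suppose that $\Gamma=\sum_{x\in Y\cap B(x_0,2L)}\mu(x)$ is small enough. Then every point of $B(x_0,L)$ is within $r$ of $Y$. Moreover, on $B(x_0,L/3)$ there is a smooth map $\Phi(z)=Oz+W(z)$, with $O$ orthogonal, that sends $Y$ into $\Lambda$ and is an isometry on each $B(x,r/10)$, $x\in Y$. For all $j\ge1$,*

$$|\nabla^jW|\le C_j,\qquad \int_{B(x_0,L/3)}|\nabla^jW|^2\le C_j\,\Gamma^2L^{1-d}. \tag{4}$$

Combining a lattice chart with (F4) follows Theil (2006). That method alone gives (4) without the factor $L^{1-d}$. This factor is what makes Theorem 3.1 sharp for $1<s\le2-1/d$.

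## 4. Lattice designs with displaced points

We work in setting (E). Let $N$ be large, $\ell=\log N$ and $\delta=rN^{-1/d}$. The large constants $c_1,c_2,c_3$ are fixed in the proof, in that order. Let $M$ be a power of two of order $N^{c_1}$, and let $\mathcal T$ be the space of trigonometric polynomials with frequencies $\langle\nu\rangle\le M$. Put $\tau=\ell^{c_3}N^{-s}\varepsilon^{-\max\{s,1\}/2}$.

1. Choose a suitable rotation $O$ and shift $x_*$. Put $\mathcal L=N^{-1/d}O\Lambda$ and $X_0=(\mathcal L+x_*)\cap[0,1)^d$.
2. Define on $\mathcal T$ the quadratic forms
$$S(f)=\frac1N\sum_{x\in X_0}|f(x)|^2,\quad A(f)=N^{2s}S(f)+\ell^{c_2}\|f\|_s^2,\quad H(f)=\|f\|^2+\tau^2A(f),$$
and let $\kappa(x)=\sup_{f\ne0}|f(x)|^2/H(f)$.
3. Draw $m=\lceil\varepsilon N/\ell\rceil$ independent points $z_i$ with density $\varrho/m$, where $\varrho=\ell^2\kappa+m-\ell^2\int\kappa$.
4. Delete from $X_0$ all points in the balls $B(z_i,\delta)$. Add each $z_i$ that lies in none of the earlier balls.

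Sampling according to such a function $\kappa$ is the idea of Bach (2017) and Krieg and Ullrich (2021). The additional difficulty here is that the deletions must lose no essential information.

**Theorem 4.1.** *In setting (E), let $s>1/2$, let $N$ be large and let $CN^{-1/d}\le\varepsilon\le1/2$. There is an $\varepsilon$-tight design, not necessarily Latin, of size $n\in[N/2,2N]$ with*

$$\mathrm{WCE}(X)\le(\log n)^C n^{-s}\varepsilon^{-\max\{s,1\}/2},\qquad \mathrm{IMSE}(X)\le(\log n)^C n^{1-2s}\varepsilon^{-(s-1)_+}.$$

Up to logarithms, this matches Theorem 3.1 for the worst case error when $1\le s\le2-1/d$, and for the IMSE when $1/2<s\le2-1/d$. In the first range, the best $\varepsilon$-tight designs have the worst case error of about $n\sqrt\varepsilon$ random points.

## 5. Examples

### 5.1. Example 1

For $d=2$, the space $\mathcal F^s$ is the ANOVA model with two main effects and their interaction. For Euclidean maximin LHDs we obtain the following orders, omitting logarithms.

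| Smoothness | WCE, random | WCE, maximin LHD | IMSE, random | IMSE, maximin LHD |
|---|---|---|---|---|
| $s=1$ | $n^{-1}$ | $\ge n^{-3/4}$ | $n^{-1}$ | $\ge n^{-1}$ |
| $s=2$ (as for Matérn 3/2) | $n^{-2}$ | $\ge n^{-8/5}$ | $n^{-3}$ | $\ge n^{-13/5}$ |
| $s=3$ (as for Matérn 5/2) | $n^{-3}$ | $\ge n^{-18/7}$ | $n^{-5}$ | $\ge n^{-31/7}$ |

### 5.2. Example 2

The g-Sobol function tested by Touzani and Busby has eight inputs and belongs to $\mathcal F^s$ for all $s<3/2$. Over the unit ball of such a space, no estimator on a Euclidean maximin LHD has worst case error below $cn^{-15s/16}$.

## 6. Conclusion

In settings (E) and (S), exact maximin optimization makes noise-free prediction with tensor product kernels polynomially worse, in the worst case, than random sampling. The Latin constraint does not prevent this.

The results have limits. The lower bounds gain only a constant factor when $\varepsilon$ stays fixed, as may happen with heuristic optimizers. A fixed noise level would dominate them. For $d>2$ the invisible functions involve all variables, so nothing is claimed for models truncated at second order. The exact rate of maximin LHDs, the trade-off outside the stated ranges of $s$, and the other Euclidean dimensions remain open.

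## Proofs

**Proof of Lemma 3.2.** A multiple of $\Lambda$ is integral, so in suitable coordinates $\Lambda$ contains a rectangular lattice $\prod_la_l\mathbb Z$. Apply the shear $x_l'=x_l+a_lx_{l+1}/T$, with cyclic indices, and let $Z$ be the part of the image in $[0,T]^d$. It is $(r-C/T)$-separated. Taking $T=n^{1/d}+C'$ with $C'$ large gives $0\le|Z|-n\le CT^{d-1}$.

A slab $\{u<x_l'<u+t\}$ of the cube, with $t\le r$, contains $tT^{d-1}+O(T^{d-2})$ points of $Z$. To see this, replace the conditions $0\le x_j'\le T$, $j\ne l$, by $0\le x_j\le T$. This changes the count by $O(T^{d-2})$. Now fix a coset of the rectangular lattice and all $x_j$ with $j\ne l,l+1$. The numbers $a_lx_{l+1}/T$ fill one period $[0,a_l]$ with step $a_la_{l+1}/T$, so $tT/(a_la_{l+1})+O(1)$ points qualify. Summing gives the count.

Divide the cube into unit cells and group them by the sum of their indices modulo $\lceil T\rceil$. A bounded number of the most populated groups contain at least $|Z|-n$ points. Delete $|Z|-n$ points from these groups. Each slab loses $O(T^{d-2})$ points.

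Finally, replace each coordinate by $(\text{rank}-1/2)/n$, breaking ties arbitrarily. If two points differed by $t_l$ in coordinate $l$, their ranks differ by at least $\min\{t_l,r\}T^{d-1}-CT^{d-2}$. The new separation is therefore at least $(r-C/T)T^{d-1}/n\ge(r-C/T)n^{-1/d}$. ∎

**Proof of Lemma 3.4.** Let $L_l$ be the side lengths of the windows, and put

$$I(F)=\int_{\mathbb R^d}\prod_l(L_l^{-1}+|\zeta_l|)^{2s}|\hat F(\zeta)|^2\,d\zeta .$$

Let $\chi$ be a product of dilated smooth bumps, supported in $P$ and equal to 1 on $P'$. We first show that $I(\chi U_p)\le CV^{1-s}$.

Let $\bar U$ be the average of $U_p$ over the variables in $\mathcal I_p$, and let $L$ be their common side length. The integral $I(\chi\bar U)$ factorizes. The variables in $\mathcal I_p$ contribute $CV^{1/2-s}$ by scaling. The others contribute at most $CV^{1/2}$, because $\bar U$ has bounded derivatives.

Put $G=\chi(U_p-\bar U)$ and $D^2=\min\{1,V^{1-s}\}$. By (3) and the Poincaré inequality,

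$$\|\partial^\alpha G\|\le C_\alpha LD,\qquad \|\partial_l\partial^\alpha G\|\le C_\alpha D\quad(l\in\mathcal I_p).$$

With $a=s|\mathcal I_p|$, the weight in $I$ is at most

$$C\max\{1,L^{2-2a}\}\Big(L^{-2}+\sum_{l\in\mathcal I_p}\zeta_l^2\Big)(1+|\zeta|)^{4sd}.$$

Hence $I(G)\le C\max\{1,L^{2-2a}\}D^2$. If $a<1$, then $|\mathcal I_p|=1$ and $L^{2-2a}=V^{1-s}$. In either case $I(G)\le CV^{1-s}$.

Thus the $i$th window carries a function $F_i=\chi(U_1-U_2)$ that vanishes on $TX$, with $\|F_i\|^2\ge cV$ and $I(F_i)\le CV^{1-s}$.

After the sides are rescaled to 1, $I$ is a multiple of the squared mixed Sobolev norm on $\mathbb R^d$. Take translates $\theta_i$ of a smooth cutoff, equal to 1 on the $i$th window. They have bounded overlap, so $I(\sum\theta_iG_i)\le C\sum I(G_i)$ for all $G_i$. This follows from the Leibniz rule for integer orders and by interpolation for the others. Every $F$ in the span of the $F_i$ therefore satisfies $I(F)\le CV^{-s}\|F\|^2$.

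Put $f=F(T\,\cdot)$. Since $f$ is supported in the unit cube, $\|f\|_s^2\le C\int\langle\zeta\rangle^{2s}|\hat f|^2$. As $L_l\le T$, this gives

$$\|f\|_s^2\le CT^{2sd-d}I(F)\le Cn^{2s}V^{-s}\|f\|^2$$

on a $J$-dimensional space of functions vanishing on $X$. ∎

A **bond** is a pair $b=(\lambda,\lambda+u)$ in $\Lambda$ with $u$ minimal. For points $y_\lambda=\lambda+w_\lambda$, write $\nabla_bw=w_{\lambda+u}-w_\lambda$ and

$$q_b=|y_{\lambda+u}-y_\lambda|^2-r^2=2\,u\cdot\nabla_bw+|\nabla_bw|^2. \tag{5}$$

**Lemma A.1.** *In setting (E), if $R'$ is large enough, then for any points $y_\lambda=\lambda+w_\lambda$, $|\lambda|<R'$, there is a rotation $O$ with*

$$\max_{|\lambda|<R}|y_\lambda-y_0-O\lambda|\le C_{R'}\max_{b\subset B(0,R')}\big(|q_b|+|\nabla_bw|^2\big).$$

*Proof.* Suppose first that $u\cdot\nabla_bw=0$ for all bonds. Two minimal vectors $u,u'$ at $60^\circ$ determine a hexagon of six triangles around $\lambda$. Triangles are infinitesimally rigid in their plane, so the in-plane component of $w$ is affine on this hexagon. Hence $w_{\lambda+u}-2w_\lambda+w_{\lambda-u}$ is orthogonal to every such $u'$, and it vanishes by (F1).

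Use a basis of minimal vectors. On a large parallelepiped, $w$ then agrees with a polynomial of degree at most one in each lattice coordinate. Its second differences along all minimal vectors vanish on a grid, hence identically. By perfection, its leading homogeneous part has zero Hessian. So $w$ is affine there, and its linear part is skew, again by perfection.

For general $w$, linear algebra now gives a skew matrix $K$ with

$$|w_\lambda-w_0-K\lambda|\le C\max_b|u\cdot\nabla_bw|\qquad(|\lambda|<R).$$

In particular $|K|\le C\max_b|\nabla_bw|$. Take $O=\exp K$, and use (5) and $|\exp K-I-K|\le|K|^2$. ∎

Fix such an $R'>R+5r$ that is not the length of a lattice vector.

**Proof of Lemma 3.5.** We first define a nonnegative measure $\omega$ of total mass at most $C\varepsilon T^d$.

For $d=2$, give each $x\in Y\cap Q$ the area of its Voronoi cell minus 1. By maximality that cell lies within distance $r$ of $x$. The total mass is thus at most $(T+2r)^2-n$.

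For $d=8,24$, put $\Theta=\sum_{x\in Y}\delta_x-\mathbf 1_Q$. Expanding $\iint g(x-y)\,d\Theta(x)\,d\Theta(y)$ gives

$$\int\hat g\,|\hat\Theta|^2+\sum_{x\ne y}|g(x-y)|=T^d-n+O(T^{d-1})\le C\varepsilon T^d .$$

Choose a Schwartz function $\phi>0$ with integral 1 and with $\hat\phi$ supported in a ball of radius less than 1 on which $\hat g\ge1/2$. Let $\omega$ have density $|\phi*\Theta|^2$, together with an atom $\sum_{y\ne x}|g(x-y)|$ at each $x\in Y$.

*Qualitative step.* For every $\eta>0$ there is $R''\ge R'$ such that $B(x,R'')\subset Q$ and $\omega(B(x,R''))\le1/R''$ imply $\mu_{R'}(x)\le\eta$. Otherwise, recentred counterexamples have a local limit $Y_\infty\ni0$ that is $r$-separated and is not an isometric copy of $\Lambda$.

For $d=2$, all cells of $Y_\infty$ have area 1, so (F2) makes it a hexagonal lattice, a contradiction.

For $d=8,24$, all squared distances in $Y_\infty$ are even integers, and $\sum_{y\in Y_\infty}\phi(z-y)=1$ for all $z$. So $Y_\infty$ has density 1 and generates an even lattice $\Lambda'$. An integral lattice has covolume at least 1, so $\Lambda'$ is unimodular. Poisson summation gives $\sum_{y\in\Lambda'}\phi(z-y)=1$. Since $\phi>0$, we get $Y_\infty=\Lambda'$, and (F1) yields the contradiction.

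*Linear step.* Fix $\eta$ small, take $x$ as in the qualitative step, and write $t=\omega(B(x,R''))$. We show that $\mu(x)\le Ct$.

For $d=2$, the cells near $x$ are nearly regular hexagons, with sides at distances $h_i\ge r/2$ from their centres. The hexagon with parallel sides at distance $r/2$ has area at least 1. Moving a side outwards increases the area at a rate equal to its length, so the cell has area at least $1+c\sum_i(h_i-r/2)$. Hence the nearby bonds have $0\le q_b\le Ct$. Gluing the nearly equilateral triangles gives $\mu(x)\le Ct$.

For $d=8,24$, (F3) shows that the squared distances between the $y_\lambda$, $|\lambda|<R'$, differ from those in $\Lambda$ by at most $C\sqrt t$. Comparing Gram matrices gives $\mu_{R'}(x)\le C\sqrt t$. The simple zero of $g$ gives $q_b\le Ct$. Lemma A.1 then gives $\mu(x)\le Ct$.

The bound $\mu(x)\le C\omega(B(x,R''))$ is trivial when this mass exceeds $1/R''$. Sum it over $x$. Only $CT^{d-1}$ points of $Y\cap Q$ lie within $R''$ of the boundary of $Q$. ∎

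**Proof of Lemma 3.6.** *Step 1: the chart.* If $z\in B(x_0,2L-r)$ is within $r$ of $Y$, then by (F1) it is within $r/\sqrt2+\Gamma<0.8r$ of $Y$. By continuity, the whole ball is within $0.8r$ of $Y$.

Call $x,x'\in Y\cap B(x_0,2L)$ neighbours if $|x-x'|\le2r$. For neighbours, $O_{x'}^{-1}O_x$ sends every minimal vector to within $C(\mu(x)+\mu(x'))$ of a minimal vector. Rounding preserves inner products, since these take finitely many values. So this matrix is that close to an automorphism of $\Lambda$.

Rotate the coordinates so that $O_{x_0}=I$. Adjust the $O_x$ by automorphisms along a spanning tree of the component of $x_0$, which contains $Y\cap B(x_0,L+2r)$. Then $|O_x-I|\le C\Gamma$. Since the automorphism group is finite, all neighbours now satisfy

$$|O_x-O_{x'}|\le C(\mu(x)+\mu(x')).$$

For neighbours, the maps $\Phi_x(z)=O_x^{-1}(z-x)$ and $\Phi_{x'}$ therefore differ, near $x$, by a lattice vector plus an affine map of size $C(\mu(x)+\mu(x'))$. Take a partition of unity $\psi_x$ on $B(x_0,L)$ with bounded derivatives and supports in $B(x,0.9r)$. Averaging nearby representatives defines a smooth map $\sum\psi_x\Phi_x$ into $\mathbb R^d/\Lambda$. The ball is simply connected, so it lifts to $\Phi:B(x_0,L)\to\mathbb R^d$.

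On $B(x,r/10)$ the map $\Phi$ equals $\Phi_x$ plus a lattice vector. Moreover $|\nabla\Phi-I|\le C\Gamma$, and for $j\ge2$,

$$\operatorname{dist}(\nabla\Phi(z),SO(d))+|\nabla^j\Phi(z)|\le C_j\sum_{x\in Y\cap B(z,r)}\mu(x). \tag{6}$$

In particular $\Phi$ is bi-Lipschitz. The point of $Y$ near $x+O_x\lambda$, $|\lambda|<R$, is sent to $\Phi(x)+\lambda$. Following paths of bonds, we see that every lattice point well inside the image of $\Phi$ is the image of a point of $Y$.

*Step 2: the misfit cannot concentrate.* We claim that, for $x\in Y$ with $B(x,\rho)\subset B(x_0,L)$,

$$\mu(x)\le C\Gamma\rho^{1-d}+C\Sigma,\qquad \Sigma=\sum_{x'\in Y\cap B(x,\rho)}\mu(x')^2. \tag{7}$$

Since $\mu(x)\le\Gamma$, we may assume that $\rho$ is large. By (F4) and (6) there is a rotation $O$ with $\int_{B(x,\rho-r)}|\nabla\Phi-O|^2\le C\Sigma$. It follows that the sum of $|O_{x'}^{-1}-O|^2$ over $x'\in Y\cap B(x,\rho/2)$ is at most $C\Sigma$.

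For lattice points within $\rho/4$ of $\Phi(x)$, put $w_\lambda=O\Phi^{-1}(\lambda)-\lambda$. For the bonds between them,

$$q_b\ge0,\qquad \sum_bq_b\le C\Gamma,\qquad \sum_b|\nabla_bw|^2\le C\Sigma .$$

The first inequality holds because $Y$ is $r$-separated.

Let $u_1,\dots,u_6$ be minimal vectors forming a regular hexagon. The wheel with centre $\lambda$ and integer radius $t$ has spokes $[\lambda,\lambda+tu_i]$ and rim segments $[\lambda+tu_i,\lambda+tu_{i+1}]$. The sum of $u\cdot\nabla_bw$ telescopes along each segment. Since $\sum u_i=0$ and $u_{i-1}+u_{i+1}=u_i$, it equals $\sum_iu_i\cdot w_{\lambda+tu_i}$ both over the spokes and over the rim. By (5),

$$\sum_{\text{spokes}}q_b\le\sum_{\text{rim}}q_b+C\Sigma. \tag{8}$$

As $q_b\ge0$, the same bound holds for any part of one spoke.

Fix a bond $b_0$ within $R'$ of $\Phi(x)$, starting at $\lambda_0$. Put $h=\lfloor c\rho\rfloor$ with $c$ small, and take integers $t_i\in(ih,(i+1)h]$ for $1\le i<d$. Start with the segment $b_0$. At step $i$, regard each current segment as the initial part of a spoke of a wheel of radius $t_i$, and replace it by the six rim segments. By (F1), we may choose the hexagon to contain a direction outside the span of those already used on that branch. These choices do not depend on the $t_i$.

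After $d-1$ steps there are $6^{d-1}$ segments, each of the form

$$\lambda_0+t_1v_1+\dots+t_{d-1}v_{d-1}+[0,t_{d-1}]\,v_d .$$

On each branch the minimal vectors $v_1,\dots,v_d$ are independent. Indeed, at each step the new offset and the new direction span the new plane, which contains the previous direction and one further direction. So different tuples $(t_i)$ give disjoint segments on that branch. Iterating (8) and averaging over the $h^{d-1}$ tuples yields

$$q_{b_0}\le6^{d-1}h^{1-d}\sum_bq_b+C\Sigma .$$

Lemma A.1 now gives (7).

*Step 3: conclusion.* Let $\mu_*$ be the maximum of $(L-|x-x_0|)^{d-1}\mu(x)$ over $Y\cap B(x_0,L)$. Apply (7) at a maximizer with $\rho=(L-|x-x_0|)/2$. Since $\Sigma\le\Gamma\mu_*\rho^{1-d}$, we get $\mu_*\le C\Gamma+C\Gamma\mu_*$. As $\Gamma$ is small, $\mu_*\le C\Gamma$.

Thus $\mu\le C\Gamma L^{1-d}$ on $B(x_0,L/2)$, and $\sum\mu^2\le C\Gamma^2L^{1-d}$ there. Now (6), with (F4) on $B(x_0,L/3)$, gives (4). ∎

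**Proof of Theorem 3.1.** By (1) we may assume that $\varepsilon$ is small, and the IMSE bound needs proof only for $s>1$. Put $V=c_0\varepsilon^{-\gamma}$ with $c_0$ small. We find $cn/V$ disjoint aliased windows of volume $V$. Lemma 3.4 then gives

$$\mathrm{WCE}(X)\ge cn^{-s}V^{s/2},\qquad \mathrm{IMSE}(X)\ge cn^{1-2s}V^{s-1},$$

as required.

*Setting (E).* Let $\mathcal I_1$ consist of the first $d/2$ coordinates, and put $L=2dV^{1/d}$. By Lemma 3.5 and Markov's inequality, at least $n/4$ points $x_0\in TX$ satisfy $B(x_0,2L)\subset Q$ and $\Gamma\le C\varepsilon V\le Cc_0$. Select $cn/V$ of them with disjoint balls, and let $P$ be the cube of volume $V$ centred at $x_0$.

Take $\Phi$ from Lemma 3.6, a shortest nonzero vector $k$ of the dual lattice, and $\xi=O^{\mathsf T}k$. Put

$$U_2(z)=\exp\Big(-2\pi i\sum_{l\in\mathcal I_1}\xi_lz_l\Big),\qquad U_1(z)=\exp\Big(2\pi i\Big[\sum_{l\in\mathcal I_2}\xi_lz_l+k\cdot W(z)\Big]\Big).$$

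Then $U_1/U_2=\exp(2\pi i\,k\cdot\Phi)$ equals 1 on $Y$. The box $P'$ contains $cV$ balls $B(x,r/10)$ on which $\Phi$ is an isometry, which gives the first part of (3). The other parts follow from (4), because

$$\Gamma^2L^{1-d}\le C\varepsilon^2V^{1+1/d}\le C\min\{1,V^{1-s}\}.$$

*Setting (S).* We use a quantitative form of an observation of Keller (1930): the cubes of a tiling that meet an axis-parallel line agree modulo 1 in that coordinate.

The open unit cubes centred at the points $x\in TX$ are disjoint. They leave uncovered a set $Z\subset Q$ of volume at most $C\varepsilon T^d$. Let $h$ equal $\exp(2\pi ix_1)$ on the cube centred at $x$, where $x_1$ is the first coordinate of $x$, and let $h=0$ elsewhere. Take a smooth probability density $\phi$ supported in $(-1/8,1/8)^d$. With $\mathcal I_1=\{1\}$, put

$$U_1=h*\phi,\qquad U_2(z)=\exp(2\pi iz_1).$$

Then $U_1=\exp(2\pi ix_1)$ on $x+(-3/8,3/8)^d$.

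A segment of length $1/4$ in direction 1 meets at most two cubes. If it meets two, their phases differ by $2\pi$ times the length of the gap between them. So on a segment inside $Q$, the $L_1$ distance from $h$ to a constant is at most $C$ times the uncovered length. Since $\partial_1\partial^\alpha\phi$ integrates to zero along these lines, away from the boundary of $Q$ we have

$$|\partial_1\partial^\alpha U_1|\le C_\alpha\,\mathbf 1_Z*\mathbf 1_{[-1/8,1/8]^d}.$$

By averaging, there are $cn/V$ disjoint windows whose unit neighbourhoods lie in $Q$ and meet $Z$ in volume at most $C\varepsilon V\le1$. On each, Young's inequality gives

$$\int_P|\partial_1\partial^\alpha U_1|^2\le C_\alpha\varepsilon^2V^2\le C_\alpha\min\{1,V^{1-s}\}.$$

The box $P'$ contains $cV$ of the cubes, and each contributes a constant to $\int|U_1-U_2|^2$. So (3) holds. ∎

**Proof of Theorem 4.1.** Write $a\lesssim b$ for $a\le C\ell^Cb$. Let $\Pi_K$ be the projection onto the frequencies $\langle\nu\rangle\le K$. Choose $c_1\ge2$ so that $\|f-\Pi_Mf\|_\infty\le N^{-s}\|f\|_s$.

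*Step 1: the rotation and the shift.* Put $\varpi(k)=\langle k\rangle^{-1}\langle k/M\rangle^{-1}$. Its mean over a sphere of radius $\rho\ge2$ is at most $C\rho^{-d}(1+\rho/M)^{-1}\log^{d-1}\rho$. Averaging over rotations, we can choose $O$ so that the dual lattice satisfies

$$\sum_{k\in\mathcal L^*\setminus\{0\}}\varpi(k)\le C\ell^d/N. \tag{9}$$

It follows that every open box with half sides $h_l\le1$ and $\prod h_l\ge\ell^{d+1}/N$ meets $\mathcal L$. Indeed, apply Poisson summation to the product of tent functions on the box. With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, we have $\prod\operatorname{sinc}^2(h_lk_l)\le4^d\varpi(k)/\prod h_l$. So the term $k=0$ dominates.

Let $G_K$ be the matrix of $S$ in the Fourier basis of the range of $\Pi_K$. By Parseval's identity in the shift $x_*$,

$$\mathbb E\|G_K-I\|_{HS}^2=\sum_{k\in\mathcal L^*\setminus\{0\}}\ \sum_{\langle\nu\rangle,\langle\nu'\rangle\le K}\ \prod_l\operatorname{sinc}^2(\nu_l-\nu_l'-k_l).$$

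For $K\le M$, cover the frequencies by $O(\ell^d)$ boxes $\prod[-a_l,a_l]$ with $1\le a_l\le2K$ and $\prod a_l\le2^dK$. In one coordinate, the sum over $|\nu|\le a$ and $|\nu'|\le a'$ is at most $C\min\{a,a'\}$. It is at most $Caa'/k^2$ when $|k|>4\max\{a,a'\}$. Each pair of boxes thus contributes at most $CK^2\varpi(k)$. By (9), we can choose $x_*$ so that

$$\|G_K-I\|_{HS}^2\lesssim K^2/N\quad\text{for all dyadic }K\le M. \tag{10}$$

*Step 2: each lattice point is redundant.* We show that, for $c_2$ large,

$$N^{2s-1}|f(x)|^2\le\ell^{-3}A(f)\qquad(x\in X_0,\ f\in\mathcal T). \tag{11}$$

Assume $x\in[0,1/2]^d$; in the other cases, change the signs of the coordinates below. Put $b=3d+8$ and $\theta=\ell^{-d-5}$. For each vector $h$ of powers of two with $h_l\le\ell^{-b}$ and $\prod h_l\ge\ell^{d+1}/N$, choose a point of $\mathcal L$ in $\prod(0,2h_l)$. List each of these points $\lceil s\ell\rceil$ times, obtaining $v_1,\dots,v_p$ with $p\le C\ell^{d+1}$. Define

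$$\Psi(\nu)=\prod_{j=1}^p\frac{1-\exp(2\pi i\nu\cdot v_j)}{1-(1-\theta)\exp(2\pi i\nu\cdot v_j)}=1+\sum_{v\in\mathcal L\cap(0,\infty)^d}\beta_v\exp(2\pi i\nu\cdot v).$$

Each factor has modulus at most $1+\theta$. Hence $|\Psi|\le2$, and Parseval's identity gives

$$\sum|\beta_v|^2\le(1+\theta)^{2p}-1\le C\ell^{-4}.$$

Expanding the geometric series, the coefficients with $v\notin(0,1/2)^d$ have total modulus at most

$$p\,2^p(1-\theta)^{\ell^b/(4p)-1}\le N^{-s}.$$

For all other $v$, the point $x+v$ belongs to $X_0$.

If $\langle\nu\rangle\le N\ell^{-db-d-2}$, one of the vectors $h$ has $h_l|\nu_l|\le\ell^{-b}$ for all $l$. The corresponding factors have modulus at most $1/4$, so $|\Psi(\nu)|\le2N^{-s}$. By the Cauchy–Schwarz inequality,

$$\Big|f(x)+\sum_v\beta_vf(x+v)\Big|\le\sum_\nu|\Psi(\nu)\hat f(\nu)|\lesssim N^{1/2-s}\|f\|_s .$$

Therefore $|f(x)|^2\le C\ell^{-4}NS(f)+\ell^CN^{1-2s}\|f\|_s^2$, which gives (11).

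*Step 3: few directions are poorly determined.* Let $\alpha_j$ be the singular values of the embedding of $(\mathcal T,A)$ into $L_2$. Fix a dyadic $K\le N$. Write $f=\sum f_{K'}$ over dyadic $K'\in[K,M]$, with $f_K=\Pi_Kf$ and $f_{K'}=(\Pi_{K'}-\Pi_{K'/2})f$ otherwise.

Require each $f_{K'}$ to be orthogonal to the eigenvectors of $G_{K'}-I$ whose eigenvalues exceed $K'/(2K)$ in modulus. By (10), this imposes $\lesssim K^2/N$ conditions. Under them,

$$S(f_K)\ge\tfrac12\|f_K\|^2,\qquad S(f_{K'})\le C(K'/K)K'^{-2s}\|f\|_s^2\quad(K'>K).$$

Since $s>1/2$, it follows that

$$\|f\|\le CS(f)^{1/2}+CK^{-s}\|f\|_s\le CK^{-s}A(f)^{1/2}.$$

Hence $\alpha_j\lesssim(jN)^{-s/2}$ for $j\le N$. Counting frequencies gives $\alpha_j\lesssim j^{-s}$ for all $j$.

Put $J=\lceil\varepsilon N/\ell^4\rceil$. For $c_3$ large, these bounds give $\sum_{j>J}\alpha_j^2\le J\tau^2$, and

$$\int\kappa=\sum_j\frac{\alpha_j^2}{\alpha_j^2+\tau^2}\le2J,\qquad \kappa\le\sum_\nu\frac1{1+\tau^2\langle\nu\rangle^{2s}}\le\frac N{\ell^3}.$$

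Thus $\varrho/m$ is a probability density, and $\max\{m/2,\ell^2\kappa\}\le\varrho\le CN/\ell$.

*Step 4: the displaced points.* We use the following consequence of the matrix Freedman inequality (Tropp, 2011). Let $Z_i$ be adapted matrices of size $q$ with $0\preceq Z_i\preceq\eta I$ and $\sum\mathbb E_{i-1}Z_i\preceq I$. Then

$$\mathbb P\Big(\Big\|\sum(Z_i-\mathbb E_{i-1}Z_i)\Big\|>\tfrac1{20}\Big)\le2q\exp(-c/\eta).$$

Let $\Omega_i$ be the part of the cube covered by the first $i$ balls $B(z_j,\delta)$. Apply the inequality to the three families of forms

$$\int_{B(z_i,\delta)\cap[0,1]^d}|f|^2,\qquad \frac{|f(z_i)|^2}{\varrho(z_i)}\mathbf 1\{z_i\notin\Omega_{i-1}\},\qquad N^{2s-1}\sum_{x\in X_0\cap B(z_i,\delta)}|f(x)|^2 .$$

Normalize the first two by $H$ and the third by $A$. By Step 3 and (11) we may take $\eta=C\ell^{-2}$, while $q\le N^C$.

For the first and third families, the expectations sum to at most $CH/\ell$ and $CA/\ell$. For the second, the conditional expectations sum to a form between $\|f\|^2-\int_{\Omega_m}|f|^2$ and $\|f\|^2$. With probability tending to one we therefore have $\int_{\Omega_m}|f|^2\le H(f)/10$ for all $f\in\mathcal T$, and

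$$\|f\|^2-\tfrac15H(f)\le\sum_{z_i\notin\Omega_{i-1}}\frac{|f(z_i)|^2}{\varrho(z_i)},\qquad N^{2s-1}\sum_{x\in X_0\cap\Omega_m}|f(x)|^2\le\tfrac1{10}A(f). \tag{12}$$

Fix such an outcome. The resulting design $X$ is $\delta$-separated, and $|n-N|\le CN^{1-1/d}+Cm\le\varepsilon N$. So it is $\varepsilon$-tight.

Let $f$ vanish on $X$ with $\|f\|_s\le1$, and put $f_0=\Pi_Mf$. Then $|f_0|\le N^{-s}$ on $X$. The second part of (12) gives

$$A(f_0)\le\tfrac1{10}A(f_0)+2+\ell^{c_2},$$

so $A(f_0)\lesssim1$. The first part gives

$$\tfrac45\|f_0\|^2\le\tfrac15\tau^2A(f_0)+2N^{-2s}.$$

Hence $\mathrm{WCE}(X)\lesssim\tau$.

The bound on $A(f_0)$ also gives $\sigma_j(X)\lesssim\alpha_j+N^{-s}$. Use $\sigma_j(X)\lesssim\tau$ for $j\le J$, this bound for $J<j\le N$, and (1) for $j>N$. We obtain

$$\mathrm{IMSE}(X)\lesssim J\tau^2+N^{1-2s}\lesssim N^{1-2s}\varepsilon^{-(s-1)_+}.\qquad∎$$

## References

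Amato, U., Antoniadis, A., Pensky, M., 2006. Wavelet kernel penalized estimation for non-equispaced design regression. Statistics and Computing 16.

Bach, F., 2017. On the equivalence between kernel quadrature rules and random feature expansions. Journal of Machine Learning Research 18.

Böröczky, K. J., Radchenko, D., Ramos, J. P. G., 2024. A quantitative stability result for the sphere packing problem in dimensions 8 and 24. Journal für die reine und angewandte Mathematik 808.

Byrenheid, G., Kämmerer, L., Ullrich, T., Volkmer, T., 2017. Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. Numerische Mathematik 136.

Cohn, H., Elkies, N., 2003. New upper bounds on sphere packings I. Annals of Mathematics 157.

Cohn, H., Kumar, A., Miller, S. D., Radchenko, D., Viazovska, M., 2017. The sphere packing problem in dimension 24. Annals of Mathematics 185.

Conway, J. H., Sloane, N. J. A., 1999. Sphere Packings, Lattices and Groups, 3rd ed. Springer.

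Damblin, G., Couplet, M., Iooss, B., 2013. Numerical studies of space filling designs: optimization of Latin hypercube samples and subprojection properties. arXiv:1307.6835.

Fejes Tóth, L., 1972. Lagerungen in der Ebene, auf der Kugel und im Raum, 2nd ed. Springer.

Friesecke, G., James, R. D., Müller, S., 2002. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. Communications on Pure and Applied Mathematics 55.

Johnson, M. E., Moore, L. M., Ylvisaker, D., 1990. Minimax and maximin distance designs. Journal of Statistical Planning and Inference 26.

Joseph, V. R., Gul, E., Ba, S., 2015. Maximum projection designs for computer experiments. Biometrika 102.

Keller, O.-H., 1930. Über die lückenlose Erfüllung des Raumes mit Würfeln. Journal für die reine und angewandte Mathematik 163.

Krieg, D., Ullrich, M., 2021. Function values are enough for $L_2$-approximation. Foundations of Computational Mathematics 21.

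Morris, M. D., Mitchell, T. J., 1995. Exploratory designs for computational experiments. Journal of Statistical Planning and Inference 43.

Sacks, J., Welch, W. J., Mitchell, T. J., Wynn, H. P., 1989. Design and analysis of computer experiments. Statistical Science 4.

Theil, F., 2006. A proof of crystallization in two dimensions. Communications in Mathematical Physics 262.

Touzani, S., Busby, D. Multivariate wavelet kernel regression method. Preprint, IFP Energies nouvelles.

Tropp, J. A., 2011. Freedman's inequality for matrix martingales. Electronic Communications in Probability 16.

Ullrich, M., 2020. On the worst-case error of least squares algorithms for $L_2$-approximation with high probability. Journal of Complexity 60.

van Dam, E. R., Husslage, B., den Hertog, D., Melissen, H., 2007. Maximin Latin hypercube designs in two dimensions. Operations Research 55.

van Dam, E. R., Rennen, G., Husslage, B., 2009. Bounds for maximin Latin hypercube designs. Operations Research 57.

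Viazovska, M., 2017. The sphere packing problem in dimension 8. Annals of Mathematics 185.

Wendland, H., 2005. Scattered Data Approximation. Cambridge University Press.
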